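# A Short Proof of the Guarantees for Active Learning under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization and label complexity guarantees for MALLS, the algorithm of Zhao, Liu, Anandkumar and Yue for active learning under label shift. Both follow from one inequality between empirical and true regret, which we prove by applying Freedman's inequality at the first round where it could fail. The published generalization bound is false in two regimes, and we give a counterexample in each. We prove both published bounds as stated under two conditions that exclude these regimes, and with corrected parameter dependence for every instance.

## 1 Introduction

**Label Shift.** Under label shift, a classifier is trained and tested on populations that share their class-conditional distributions but mix the classes differently. MALLS [Zhao et al., 2021] treats this problem in three stages. It subsamples the source stream by predicted label, estimates importance weights for the remaining shift, and runs the active learner IWAL-CAL on the weighted data.

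**Guarantees for MALLS.** The main result of Zhao et al. is a generalization bound with a companion label complexity bound (their Theorems 2 and 3). Its proof uses eight lemmas and a four-term error decomposition. It also imports the analyses of IWAL-CAL, of the weight estimator, and of importance weighted risk.

**Regret & Query Probabilities.** The central difficulty is that the variance of a risk estimate depends on query probabilities, which depend on earlier risk estimates. The existing proof handles every possible value of the smallest query probability. We need only one value for each hypothesis and time. As long as past estimates are accurate, the points that distinguish a hypothesis from the best one are queried with probability above a *deterministic* floor. That floor keeps the next estimate accurate.

**Our contributions:**

1. A proof of both guarantees, for the same algorithm, that imports only textbook concentration inequalities.
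2. Bounds with coefficient one on the optimal error, no bias term in the absence of subsampling, and no $\log^3 n$ term in the label complexity.
3. Counterexamples to the published generalization bound. It cannot be proved verbatim for every instance, and Corollary 1 states what we recover and what we change.

## 2 Related Works

**Active Learning.** IWAL-CAL and the closest earlier proof are due to Beygelzimer et al. [2010]. They show that query probabilities are at least $t^{-t}$, take a union bound over dyadic values of the smallest one, and deduce consistency by a separate argument. Our Lemma 1 replaces these three steps. Counting queries through the disagreement coefficient goes back to Hanneke [2007], and our use of it follows Beygelzimer et al.

**Regret Comparison.** The idea of letting variance grow with regret, and comparing estimated with true regret up to a factor of two, comes from contextual bandits [Dudík et al., 2011; Agarwal et al., 2014]. Huang et al. [2015] use it in active learning. Those algorithms enforce variance constraints by solving an optimization problem. We observe that the unmodified IWAL-CAL rule already supplies a suitable floor.

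**Distribution Shift.** MALLS uses the confusion matrix method of Lipton et al. [2018] in its regularized form, RLLS [Azizzadenesheli et al., 2019]. Our inequality (9) is the standard optimality argument for this estimator, due to Pires and Szepesvári [2012].

## 3 Preliminaries

**Label Shift.** There are $k$ classes, and $P_{\rm trg}(dx,dy)=r_{s\to t}(y)P_{\rm src}(dx,dy)$. For each weight vector we write $\theta=r-\mathbf 1$, with matching subscripts. The class $H$ is finite and, as in IWAL-CAL, is not unanimous at any input. The target error is $\mathrm{err}_Q(h)=P_{\rm trg}(h(X)\ne Y)$, and $h^*$ minimizes it over $H$. As in the published theorems, there is no warm start and unlabeled target data are unlimited.

**Subsampling.** Fix a blackbox predictor $h_0$ and a filter $r_{s\to m}\ge0$, normalized so that $\mathbb E_{\rm src}\,r_{s\to m}(h_0(X))=1$. Let $A=\|r_{s\to m}\|_\infty\ge1$. A source point $x$ is retained with probability $r_{s\to m}(h_0(x))/A$. The overall retention rate is $1/A$, and retained points are i.i.d. from the *medial distribution*
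$$P_{\rm med}(dx,dy)=r_{s\to m}(h_0(x))\,P_{\rm src}(dx,dy).$$

**Importance Weighting.** Let $C_{ij}=P_{\rm med}(h_0(X)=i,Y=j)$ and $q_i=P_{\rm trg}(h_0(X)=i)$. Let $\sigma>0$ be the smallest singular value of $C$. Column $y$ of $C$ has norm at most $P_{\rm med}(y)$, so $\sigma\le\min_yP_{\rm med}(y)\le1/k$.

The remaining weights are $r(y)=r_{m\to t}(y)=P_{\rm trg}(y)/P_{\rm med}(y)$. RLLS forms the empirical matrix $\hat C$ from an independent holdout set of $N$ labeled medial points and returns
$$\hat r\in\arg\min_{v\in\mathbb R^k}\ \|\hat Cv-q\|_2+\rho\|v-\mathbf 1\|_2 .$$
The entries of $\hat r$ may be negative. Throughout, $0<\delta\le1/2$ and $\rho\ge4\sqrt{\log(10/\delta)/N}$.

**Concentration.** We use three standard facts, for $L\ge1$.

* **(F)** [Freedman, 1975] Suppose martingale differences satisfy $|\xi_s|\le b$, and their conditional variances sum to at most $V$. Then $|\sum_s\xi_s|\le\sqrt{2VL}+\frac23bL$ with probability at least $1-2e^{-L}$.
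* **(M)** The empirical distribution of $N$ i.i.d. draws from a finite set has Euclidean error at most $2\sqrt{L/N}$ with probability at least $1-e^{-L}$. This is the inequality of McDiarmid [1989]: the error has mean at most $1/\sqrt N$, and one draw changes it by at most $\sqrt2/N$.
* **(C)** A sum $S$ of independent indicators satisfies $\frac12\mathbb ES-L\le S\le2\mathbb ES+L$ with probability at least $1-2e^{-L}$. This is Markov's inequality for $e^{\pm S}$.

## 4 Medial Distribution

**Bias and Variance.** Define
$$\mathrm{err}(h_0,r)=\mathbb E_{\rm src}\big[r(Y)\mathbb 1\{h_0(X)\ne Y\}\big],\qquad e_{\rm med}=P_{\rm med}(h_0(X)\ne Y),$$
$$\beta=\|\theta_{s\to m}\|_\infty\,\mathrm{err}(h_0,r),\qquad \kappa=1+\|\theta_{m\to t}\|_2,\qquad
\eta=\frac{\beta}{\sigma}+\rho\kappa\Big(\frac1{\sqrt\sigma}+\frac{e_{\rm med}}{\sigma}\Big).$$
The first term of $\eta$ is the bias from proxy labels, and the second is the cost of estimating the weights. Write $vP_{\rm med}$ for the signed measure $v(y)P_{\rm med}(dx,dy)$, and $\|\cdot\|_1$ for the total absolute mass of a measure.

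**Theorem 1.** *If $\eta\le1/8$, then with probability at least $1-\delta/5$,*
$$\|\hat rP_{\rm med}-P_{\rm trg}\|_1\le8\eta\qquad\text{and}\qquad\|\hat r\|_\infty\le6\kappa .$$

Label shift enters the rest of the analysis only through these two inequalities.

## 5 Streaming MALLS

**Algorithm.** After computing $\hat r$, MALLS processes the retained points $(X_t,Y_t)$ in rounds. It queries $Y_t$ when $U_t\le P_t$, where the $U_t$ are independent and uniform on $[0,1]$. Its risk estimate, including the inverse probability factors of IWAL-CAL, is
$$\hat R_t(h)=\frac1t\sum_{s\le t}\frac{\mathbb 1\{U_s\le P_s\}}{P_s}\,\hat r(Y_s)\,\mathbb 1\{h(X_s)\ne Y_s\}.$$
Set $P_1=1$. In round $t\ge2$, let $\bar\varepsilon=C_0\log t/(t-1)$ and proceed as follows.

1. Let $f_t$ minimize $\hat R_{t-1}$ over $H$, and let $f'_t$ minimize it subject to $f'_t(X_t)\ne f_t(X_t)$.
2. Set $G_t=\hat R_{t-1}(f_t')-\hat R_{t-1}(f_t)$.
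3. If $G_t\le\sqrt{\bar\varepsilon}+\bar\varepsilon$, set $P_t=1$. Otherwise, with $c_1=5+2\sqrt2$ and $c_2=5$, let $P_t\in(0,1)$ solve
$$G_t=\Big(\frac{c_1}{\sqrt{P_t}}-c_1+1\Big)\sqrt{\bar\varepsilon}+\Big(\frac{c_2}{P_t}-c_2+1\Big)\bar\varepsilon .$$

After $n$ source points, of which $T_n$ were retained, the output $h_n$ minimizes $\hat R_{T_n}$. It is arbitrary if $T_n=0$.

Let $F(x)=\sqrt x+x$. Since $1\le c_1,c_2\le8$, the rule satisfies
$$G_t\le8F(\bar\varepsilon/P_t)\ \text{ always},\qquad G_t\ge F(\bar\varepsilon/P_t)\ \text{ when }P_t<1.\tag{1}$$
We use nothing else about its form.

**Theoretical Analysis.** Let $L_t=\log(10|H|t(t+1)/\delta)$, and assume $C_0\ge650\,\kappa\log(10|H|/\delta)$. Both theorems concern all times along one run, and their implied constants are universal.

**Theorem 2.** *With probability greater than $1-\delta$, for all $n\ge1$,*
$$\mathrm{err}_Q(h_n)\le\mathrm{err}_Q(h^*)+8\eta+O\Big(\sqrt{A\kappa L_n/n}\Big).$$

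Errors are measured on the target, while queries are made on the medial distribution. The disagreement coefficient is accordingly
$$\Theta=\sup_{z>0}\frac{P_{\rm med}(\gamma(X)\le z)}{z},\qquad \gamma(x)=\min\{P_{\rm trg}(h\ne h^*):h\in H,\ h(x)\ne h^*(x)\}.$$
Taking $z=1$ shows that $\Theta\ge1$. When $P_{\rm med}=P_{\rm trg}$, this is the usual coefficient. Zhao et al. leave the distributions unspecified, and Section 8.3 shows that no one of the three distributions can serve in both roles.

**Theorem 3.** *With probability greater than $1-\delta$, for all $n\ge2$, the number of labels queried, including the holdout set, is at most*
$$N+O\Big(L_n+\Theta\,\frac nA\big(\mathrm{err}_Q(h^*)+\eta\big)+\Theta\sqrt{C_0\frac nA\log n}\Big).$$

**The Published Bounds.** For a holdout set of size $\lambda n$, Zhao et al. bound $\mathrm{err}_Q(h_n)$ by
$$O\Big(\big(1+\tfrac1\sigma\big)\|r_{s\to t}\|_\infty\mathrm{err}(h_0,r)+\mathrm{err}_Q(h^*)+\sqrt{\tfrac{C_0\log n}{n-1}}+\tfrac{C_0\log n}{n-1}\Big),\tag{2}$$
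which is vacuous at $n=1$. They bound the number of labels by
$$O\Big(1+\log\tfrac1\delta+\lambda n+\Theta\sqrt{C_0\tfrac nA\log n}+\Theta C_0\log^3n+\Theta(n-1)\Big[\tfrac{\mathrm{err}_Q(h^*)}A+\big(1+\tfrac1\sigma\big)\mathrm{err}(h_0,r)\Big]\Big).\tag{3}$$
Their $C_0$ has order
$$\frac K\sigma+\big(1+\|\theta_{s\to t}\|_2^2\big)\log\frac{|H|}\delta,\qquad\text{where } K=\frac1\lambda\Big(\|\theta_{m\to t}\|_2^2\log\frac k\delta+\log\frac1\delta\Big).\tag{4}$$
They also use $r_{s\to m}$ for the ratio $P_{\rm med}(y)/P_{\rm src}(y)$. That ratio is at most $A$, so this reading only weakens (3).

**Corollary 1.** *Let $0<\lambda\le1$ and $\rho=O(\sqrt{\log(k/\delta)/N})$. In each case below, with probability greater than $1-\delta$, bound (2) holds for all $2\le n\le N/\lambda$, and bound (3) holds when $n\ge2$ and $N=\lceil\lambda n\rceil$.*

*(a) **As published.** $C_0$ is a large enough constant multiple of (4), and the following two conditions hold:*

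* *(I) $A=O(\|r_{s\to t}\|_\infty)$ and $\kappa=O(1+\|\theta_{s\to t}\|_2)$;*
* *(II) $\min_yr(y)\ge\rho\kappa$ or $e_{\rm med}\le\sqrt\sigma$.*

*(b) **For every instance.** $C_0$ is a large enough constant multiple of $K/\sigma^2+A\kappa\log(|H|/\delta)$, and $A$ replaces $\|r_{s\to t}\|_\infty$ in (2).*

Condition (I) says that neither stage is larger than the whole shift. It holds whenever each entry of $r_{s\to m}$ and $r_{m\to t}$ lies between $1$ and the corresponding entry of $r_{s\to t}$. It can fail for a uniform medial distribution. Condition (II) holds for all large $N$ if every class has positive target probability. Sections 8.1 and 8.2 show that neither condition can be dropped from (a).

The factor $\sigma^{-2}$ in (b) agrees with the deviation bound in the appendix of Zhao et al., where $1/\sigma$ stands outside the square root.

## 6 Conclusion

The guarantees for MALLS rest on two facts. The reweighted medial distribution is close to the target, and empirical regret stays comparable to true regret. The upper half of this comparison keeps query probabilities large enough for concentration. The lower half gives generalization and limits the number of queries.

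# Supplementary Materials

## 7 Proofs

### 7.1 Proof of Theorem 1

**Subsampling.** With respect to $P_{\rm src}$, the measures $rP_{\rm med}$ and $P_{\rm trg}$ have densities
$$r(y)\,r_{s\to m}(h_0(x))\qquad\text{and}\qquad r(y)\,\mathbb E_{\rm src}[r_{s\to m}(h_0(X))\mid Y=y].$$
These differ by at most $2\|\theta_{s\to m}\|_\infty r(y)$, so the set $\{h_0(X)\ne Y\}$ contributes at most $2\beta$ to the distance between the measures.

On $\{h_0(X)=Y=y\}$ the difference of densities is constant. The two measures give class $y$ the same mass, so this set contributes no more than the rest of class $y$. Hence $\|rP_{\rm med}-P_{\rm trg}\|_1\le4\beta$.

Passing to the law of $h_0(X)$ gives $\|Cr-q\|_2\le4\beta$. Thus $u=C^{-1}q$ satisfies $\|u-r\|_2\le4\beta/\sigma\le1$, and so $\|u-\mathbf 1\|_2\le\kappa$.

**Importance Weighting.** Apply (M) to $(h_0(X),Y)$ and to $h_0(X)$, with $L=\log(10/\delta)$. With probability at least $1-\delta/5$,
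$$\|\hat C-C\|_F\le\rho/2\qquad\text{and}\qquad\|(\hat C-C)\mathbf 1\|_2\le\rho/2.\tag{5}$$
It follows that for every $v$,
$$\|(\hat C-C)v\|_2\le\tfrac\rho2\big(1+\|v-\mathbf 1\|_2\big).\tag{6}$$
Let $d=\hat r-u$. By (6), the RLLS objective at $\hat r$ is at least
$$\|Cd\|_2+\tfrac\rho2\|\hat r-\mathbf 1\|_2-\tfrac\rho2,\tag{7}$$
and the objective at $u$ is at most
$$\tfrac\rho2+\tfrac32\rho\kappa.\tag{8}$$
Since $\hat r$ is a minimizer and $\kappa\ge1$, (7) and (8) give
$$\|Cd\|_2+\tfrac\rho2\|\hat r-\mathbf 1\|_2\le\tfrac52\rho\kappa.\tag{9}$$
In particular, $\|\hat r\|_\infty\le6\kappa$.

Let $D$ be the diagonal matrix with entries $P_{\rm med}(y)$. The absolute values of the entries of $D-C$ sum to $2e_{\rm med}$. Using $k\le1/\sigma$, $\|d\|_\infty\le\|Cd\|_2/\sigma$ and (9),
$$\|Dd\|_1\le\sqrt k\,\|Cd\|_2+2e_{\rm med}\|d\|_\infty\le5\rho\kappa\Big(\frac1{\sqrt\sigma}+\frac{e_{\rm med}}\sigma\Big).$$
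Moving from $\hat r$ to $u$ to $r$, we conclude that $\|\hat rP_{\rm med}-P_{\rm trg}\|_1\le\|Dd\|_1+4\beta/\sigma+4\beta\le8\eta$. ∎

### 7.2 Proofs of Theorems 2 and 3

Condition on the holdout set, so that $\hat r$ is fixed. Let $R(h)=\mathbb E_{\rm med}[\hat r(Y)\mathbb 1\{h(X)\ne Y\}]$, and let $h^\circ$ minimize $R$ over $H$. Define the true and empirical regrets
$$\mu(h)=R(h)-R(h^\circ)\ge0,\qquad\hat\mu_t(h)=\hat R_t(h)-\hat R_t(h^\circ).$$

**Lemma 1.** *Let $B\ge\max\{1,\|\hat r\|_\infty,\mathbb E_{\rm med}\hat r(Y)^2\}$ and $\varepsilon_t=18BL_t/t$. Suppose that $\varepsilon_t\le C_0\log(t+1)/t$ for all $t\ge1$. With probability at least $1-\delta/5$, for all $t\ge1$ and $h\in H$,*
$$|\hat\mu_t(h)-\mu(h)|\le\tfrac12\big(\mu(h)+F(\varepsilon_t)\big).\tag{10}$$

*Proof.* The sequence $\varepsilon_t$ is nonincreasing, because $L_{t+1}-L_t\le2/t\le L_t/t$. Let $\mathcal E_t$ be the event that (10) holds for all hypotheses at times $1,\dots,t$, with $\mathcal E_0$ the sure event.

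Fix $t$ and $h$, and write $\mu=\mu(h)$. The function
$$F(\varepsilon/p)-F(\varepsilon)=\sqrt\varepsilon\,(p^{-1/2}-1)+\varepsilon\,(p^{-1}-1)$$
is nondecreasing in $\varepsilon$, and decreases strictly from $\infty$ to $0$ in $p\in(0,1]$. Define the deterministic number $p$ by
$$F(\varepsilon_t/p)-F(\varepsilon_t)=\tfrac32\mu .$$

We claim that for $s\le t$, on $\mathcal E_{s-1}$, we have $P_s\ge p$ whenever $h(X_s)\ne h^\circ(X_s)$. We may assume $P_s<1$, so $s\ge2$. One of $h,h^\circ$ disagrees with $f_s$ at $X_s$. By (1), and by (10) at time $s-1$,
$$F(\varepsilon_{s-1}/P_s)\le G_s\le\max\{\hat\mu_{s-1}(h),0\}-\hat\mu_{s-1}(f_s)\le\tfrac32\mu+F(\varepsilon_{s-1}).$$
Since $\varepsilon_{s-1}\ge\varepsilon_t$, the claim follows by monotonicity.

Let $Z_s$ be the $s$th summand of $t\hat\mu_t(h)$. Given the earlier rounds, its mean is $\mu$. It vanishes unless $h(X_s)\ne h^\circ(X_s)$. By the claim,
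$$\xi_s=\mathbb 1_{\mathcal E_{s-1}}(Z_s-\mu),\qquad s\le t,$$
are martingale differences with $|\xi_s|\le2B/p$ and conditional variance at most $\mathbb E_{\rm med}\hat r(Y)^2/p\le B/p$. By (F), with probability at least $1-2e^{-L_t}$,
$$\Big|\frac1t\sum_{s\le t}\xi_s\Big|\le\sqrt{\frac{2BL_t}{tp}}+\frac{4BL_t}{3tp}\le\frac13F(\varepsilon_t/p)=\frac\mu2+\frac{F(\varepsilon_t)}3 .$$
On $\mathcal E_{t-1}$ the left side equals $|\hat\mu_t(h)-\mu|$. So the probability that $\mathcal E_{t-1}$ holds and (10) fails at $(t,h)$ is at most $2e^{-L_t}$. These bounds sum to $\delta/5$ over all $t$ and $h$. ∎

**Common Setup.** By (C) and a union bound, with probability at least $1-\delta/5$,
$$\frac n{2A}-L_n\le T_n\le\frac{2n}A+L_n\qquad\text{for all }n.\tag{11}$$
If $\eta>1/8$, Theorem 2 is trivial, and Theorem 3 follows from (11) and $\Theta\ge1$. So assume $\eta\le1/8$, and work on the event of Theorem 1. Differences of losses lie in $[-1,1]$, so for all $h\in H$,
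$$\big|R(h)-R(h^*)-\mathrm{err}_Q(h)+\mathrm{err}_Q(h^*)\big|\le8\eta.\tag{12}$$
Also $\mathbb E_{\rm med}|\hat r(Y)|\le1+8\eta\le2$, so we may take $B=12\kappa$. Since $L_t\le3\log(10|H|/\delta)\log(t+1)$, our assumption on $C_0$ lets us apply Lemma 1. Thus (10)–(12) hold together with probability at least $1-3\delta/5$.

**Proof of Theorem 2.** If $n<4A\kappa L_n$, the bound is trivial. Otherwise (11) gives $T_n\ge n/(4A)$, and hence $F(\varepsilon_{T_n})=O(\sqrt{A\kappa L_n/n})$. Since $\hat\mu_{T_n}(h_n)\le0$, inequality (10) gives $\mu(h_n)\le F(\varepsilon_{T_n})$. By (12), $\mathrm{err}_Q(h_n)-\mathrm{err}_Q(h^*)\le\mu(h_n)+8\eta$. ∎

**Proof of Theorem 3.** Let $\nu=\mathrm{err}_Q(h^*)$. In round $t\ge2$, write $\gamma=\gamma(X_t)$ and $z_t=4\nu+16\eta+4\sqrt{\bar\varepsilon}$. We first show that
$$\gamma\sqrt{P_t}\le16z_t.\tag{13}$$
This is clear if $\gamma\le z_t$, so suppose $z_t<\gamma\le1$. Then $F(\bar\varepsilon)\le2\sqrt{\bar\varepsilon}$.

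Some $g\in\{f_t,f'_t\}$ disagrees with $h^*$ at $X_t$, and the triangle inequality gives $\mathrm{err}_Q(g)\ge\gamma-\nu$. By (10) and (12),
$$G_t\ge\hat\mu_{t-1}(g)\ge\tfrac12\big(\mu(g)-F(\bar\varepsilon)\big)\ge\tfrac12\big(\gamma-2\nu-8\eta-2\sqrt{\bar\varepsilon}\big)\ge\gamma/4 .$$
Now (1) gives $F(\bar\varepsilon/P_t)\ge\gamma/32$. Since $F(x)\le2\sqrt x$ on $[0,1]$, this forces $\sqrt{\bar\varepsilon/P_t}\ge\gamma/64$, which proves (13).

A query in round $t$ therefore implies the event
$$I_t=\big\{\gamma(X_t)\le16z_t/\sqrt{U_t}\big\}.$$
The $z_t$ are deterministic, so these events are independent under the unconditioned law, and
$$\Pr(I_t)\le16\Theta z_t\,\mathbb E\,U_t^{-1/2}=32\Theta z_t.$$
By (C), except with further probability $\delta/5$, for all $n\ge2$ the number of queries in rounds $2,\dots,\lceil2n/A\rceil$ is at most
$$L_n+64\Theta\sum_{t=2}^{\lceil2n/A\rceil}z_t=L_n+O\Big(\Theta\frac nA(\nu+\eta)+\Theta\sqrt{C_0\frac nA\log n}\Big).$$
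By (11), there are at most $1+L_n$ other rounds. Adding the $N$ holdout labels proves the bound. The total failure probability for both theorems is at most $4\delta/5$. ∎

### 7.3 Proof of Corollary 1

Under (I), $A\kappa=O(1+\|\theta_{s\to t}\|_2^2)$, because $\|r_{s\to t}\|_\infty\le1+\|\theta_{s\to t}\|_2$. So in both cases we may assume $C_0\ge650A\kappa\log(10|H|/\delta)$. Theorems 2 and 3 then apply, and $A\kappa L_n=O(C_0\log n)$.

If $k>n$, then $C_0=\Omega(1/\sigma)=\Omega(n)$ and both bounds are trivial. If $k\le n$, then $\log(k/\delta)=O(\log n\,\log(1/\delta))$, which gives $\rho^2\kappa^2=O(K\log n/n)$.

Since $\|\theta_{s\to m}\|_\infty\le A$, we always have
$$\eta\le A\,\mathrm{err}(h_0,r)/\sigma+2\rho\kappa/\sigma.$$
If $\min_yr(y)\ge\rho\kappa$, then $\rho\kappa\,e_{\rm med}\le\mathbb E_{\rm med}[r(Y)\mathbb 1\{h_0(X)\ne Y\}]\le A\,\mathrm{err}(h_0,r)$. Hence either alternative in (II) gives
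$$\eta\le2A\,\mathrm{err}(h_0,r)/\sigma+2\rho\kappa/\sqrt\sigma .$$
In both (a) and (b), it follows that
$$\eta=O\Big(A\,\mathrm{err}(h_0,r)/\sigma+\sqrt{C_0\log n/n}\Big).$$
Substitute this into Theorems 2 and 3, using $A\ge1$ and $L_n=O(\Theta C_0\log^3n)$. In case (a), also use $A=O(\|r_{s\to t}\|_\infty)$. ∎

## 8 Counterexamples

This section is not used in the proofs above. In each example, $C_0$ has the published order (4). The first two examples work for every $\rho>0$.

### 8.1 Bound (2) Fails without Condition (I)

Let $j\to\infty$, and take $n=j^3$, $\lambda=1/j$ and $\delta=1/2$. The source equals the target. Class 1 has mass $1-1/j$, spread uniformly over $8j^2$ points, and class 2 is one further point. Let $h_0$ be exact and the medial label distribution uniform. Then $A=j/2$, $\sigma=1/2$, $\|\theta_{m\to t}\|_2\le\sqrt2$, and (II) holds.

Let $h^*$ err on exactly $8j$ points, all in class 1. Let $H$ consist of $h^*$ and all classifiers that err on at least half of class 1. Then $C_0=O(j^2)$, so (2) is $O(\sqrt{\log j/j})$.

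The matrix $\hat C$ is diagonal and $q>0$. Slightly increasing a nonpositive weight would lower the RLLS objective, so $\hat r>0$.

Since $\mathbb ET_n=2j^2$, with probability tending to one fewer than $4j^2$ points are retained. In that case, at each new point, both labels are predicted by members of $H$ that fit all earlier points. So $G_t=0$, and every new point is queried.

Each source draw is a retained mistake of $h^*$ with probability $j^{-2}$, so with probability tending to one such a mistake is queried. Then $h^*$ has positive empirical risk, while the minimum is zero. Hence $\mathrm{err}_Q(h_n)\ge\frac12(1-1/j)$, contradicting (2).

### 8.2 Bound (2) Fails without Condition (II)

Let $n\to\infty$ through multiples of 8, and take $\lambda=1$ and $\delta=n^{-6}$. There is no subsampling, so (I) holds. The source label distribution is $(\frac14,\frac12,\frac14)$ and the target is $(1,0,0)$, so $r=(4,0,0)$. The input consists of the label and an independent uniform variable, so classifiers with any prescribed error rates exist. Choose $h_0$ with
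$$C=\begin{pmatrix}1/4&0&0\\0&1/4&1/8-\omega\\0&1/4&1/8+\omega\end{pmatrix},\qquad\omega=n^{-1/2}.$$
Then $\mathrm{err}(h_0,r)=0$. The lower block has determinant $\omega/2$ and norm at most one, so $\sigma\ge\omega/2$.

Let $H$ consist of $h^*$, $g$, and the constant classifiers 2 and 3. The source masses of the mistakes on the three classes are $(0,0,\frac14)$ for $h^*$ and $(\frac1{80},\frac18,0)$ for $g$. Thus $\mathrm{err}_Q(h^*)=0$, and every other hypothesis has target error at least $1/20$. Bound (2) is $O(n^{-1/4}\log n)$.

Let $C'$ be the matrix above with $\omega=0$. For large $n$, $\mathrm{KL}(C'\|C)=-\frac18\log(1-64\omega^2)\le16/n$. The method of types [Cover and Thomas, 2006, Section 11.1] gives
$$\Pr(\hat C=C')\ge(n+1)^{-5}e^{-n\,\mathrm{KL}(C'\|C)}\ge e^{-16}(n+1)^{-5}.$$
On this event $\hat Cr=q$, so $\|\hat r-\mathbf 1\|_2\le\|r-\mathbf 1\|_2=\sqrt{11}$ and $\|\hat r\|_\infty\le5$. The vector $(0,1,-2)$ lies in the kernel of $\hat C$, so optimality makes it orthogonal to $\hat r-\mathbf 1$. That is, $2\hat r_3-\hat r_2=1$. Hence
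$$R(g)-R(h^*)=\hat r_1/80-1/8\le-1/16,$$
and $\mu(h^*)\ge1/16$.

Apply Lemma 1 with $B=25$ and confidence parameter $1/2$. With conditional probability at least $9/10$, it gives $\mu(h_n)\le F(\varepsilon_n)=o(1)$, so $h_n\ne h^*$. Thus $\mathrm{err}_Q(h_n)\ge1/20$ with probability $\Omega(n^{-5})$. This exceeds $\delta$ and contradicts (2).

### 8.3 The Disagreement Coefficient Needs Both Distributions

Let $X=Y\in\{1,2\}$, with a uniform source, a target concentrated on class 1, and no subsampling. Let $H$ contain all four classifiers, and let $h_0=h^*$ be the identity. Take $\lambda=n^{-1/2}$, $\delta=1/2$, and $\rho$ as in Corollary 1. The usual disagreement coefficient is at most 2 under the source, medial and target distributions. With any of these, (3) would be $o(n)$.

With probability tending to one, $\rho$ is below the smallest singular value of $\hat C$. The RLLS minimizer is then $\hat C^{-1}q$, so $\hat r_2=0$. Changing a prediction at $x=2$ leaves the empirical risk unchanged, so every point of class 2 is queried. This takes $(1/2+o(1))n$ labels.
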